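# The Limits of Pivoting in Higher-Order QR Tensor Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a tensor with wide unfoldings, the HO-QRTP algorithm of Frenkiel, Grigori and Beaupère computes each Tucker factor from exactly $k$ pivot slices and a small SVD. We determine how accurate this construction is when the pivots are the best possible. For order $d\ge3$ and rank $(k,\dots,k)$ with $k\ge3$, the worst-case ratio of the squared Frobenius error to the optimum is $(1+o(1))\,d\sqrt k/2$ as $k\to\infty$. We then let the modes be truncated in several rounds, and find the sharp leading constant for every prescribed schedule. If the schedule may depend on the tensor, the ratio is $\Theta(\sqrt k\,d^{2/3})$ with two rounds and $\Theta(\sqrt{kd})$ with unlimited rounds. The exponent of $d$ tends to $1/2$ as rounds are added, but no fixed number of rounds attains it. The lower bounds come from explicit tensors on which every choice of $k$ pivots is bad.

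## 1 Introduction

A Tucker decomposition compresses a tensor of order $d$ by projecting each mode onto a subspace of dimension $k$. We call the ratio of its squared Frobenius error to that of the best such approximation its *error factor*. The higher-order SVD (HOSVD) [2] and its sequentially truncated version (ST-HOSVD) [14] have factor at most $d$. Fahrbach and Ghadiri [5] proved that this is tight for both.

Frenkiel, Grigori and Beaupère [6] replace the SVD of each unfolding by QR with tournament pivoting. When an unfolding is wide, as every unfolding of a cubical tensor of order at least three is, their algorithm HO-QRTP pivots on its transpose. It selects $k$ slices and then extracts the factor matrix from the triangular factor, much as in Stewart's QLP decomposition [13]. The error factor stated in [6] is linear in $d$ and grows with the mode sizes and the number of processors. We ask how far it can be lowered by any pivoting strategy.

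For matrices, the optimal factor for selecting $k$ columns is $k+1$, and volume sampling attains it [3, 4]. Cortinovis and Kressner [1] apply this to the fibers of a tensor, which gives the factor $d(k+1)$. Recent bounds for randomized mode-parallel compression also add up the errors of the $d$ modes [8]. The analysis of the power scheme [7] suggests that the final SVD in HO-QRTP should reduce $k$ to $\sqrt k$, and this turns out to be correct. The main issue is the dependence on $d$, which is governed by the interaction between modes.

To study that interaction we let the modes be truncated in batches, one batch per round. HO-QRTP uses one round and sequential truncation uses $d$. A hybrid of the two for the SVD appears in [9]. For $d,k\ge3$ and exactly $k$ pivot slices per mode, we prove the following.

| Schedule | Worst-case factor with the best pivots |
|---|---|
| One round, as in HO-QRTP | $(1+o(1))\,d\sqrt k/2$ as $k\to\infty$ |
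| Prescribed, with largest batch of size $b$ | $\Theta\big(\sqrt k\,(b+\sqrt d)\big)$ |
| Two rounds, chosen from the tensor | $\Theta(\sqrt k\,d^{2/3})$ |
| Unlimited rounds, chosen from the tensor | $(1+o(1))\sqrt{kd/2}$ as $k,d\to\infty$ |

More generally, the optimal factor $\rho_s$ for $s\ge2$ rounds chosen from the tensor satisfies

$$
\frac1{45}\sqrt k\;d^{\frac12+\frac1{2^{s+1}-2}}\;\le\;\rho_s\;\le\;150\,s\sqrt k\;d^{\frac12+\frac1{2s+2}}. \tag{1}
$$

The exponents agree for $s=2$. We do not determine the exact exponent for $s\ge3$.

The lower bounds hold regardless of the computation or communication spent on pivoting. The upper bounds show that pivoted QR can be more accurate than the SVD in the worst case. For $k=3$, ST-HOSVD can lose a factor arbitrarily close to $d$ [5], whereas two rounds of pivoted QR need lose only $O(d^{2/3})$.

Section 2 defines the class of algorithms. Section 3 constructs the tensors that give the lower bounds. Section 4 describes a randomized pivoting algorithm and proves the upper bounds.

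## 2 Background

### 2.1 Factor Matrices from Pivot Slices

All tensors are real, and $\|\cdot\|$ is the Frobenius norm. We write $B_i$ for the $i$-mode unfolding of $\mathcal B$. Its rows are the *slices* in mode $i$. A tensor has *Tucker rank at most $k$* if all its unfoldings have rank at most $k$. Let $\mathcal A_{\rm best}$ be a closest such tensor to $\mathcal A$, and put $\eta(\mathcal A)=\|\mathcal A-\mathcal A_{\rm best}\|^2$.

Let $B$ be an unfolding and $G=BB^\intercal$ its Gram matrix. Consider a factorization $B^\intercal\Pi=QR$ whose first $k$ pivots form a set $S$ of independent slices. Case 2 of [6, Section 4] takes as factor matrix the left singular vectors of

$$
\Pi\,[R_{11}\ \ R_{12}]^\intercal=B\,Q[:,1{:}k]=G[:,S]\,R_{11}^{-1}.
$$

The mode is therefore truncated by the orthogonal projector $P(S)$ onto the range of $G[:,S]$. Partitioned unfolding only permutes the columns of $B$, so it does not change $G$.

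A *pivot set* is any set of $\min(k,\operatorname{rank}B)$ independent slices. If $\operatorname{rank}B\le k$, every pivot set gives $P(S)B=B$.

**Remark 2.1.** We do not use the error bound of [6], which cannot hold as stated on every processor grid. Take a $3\times2\times2$ tensor and $k=2$, and let two processors hold the row blocks

$$
\begin{bmatrix}1&1&\pm1/f\\ \epsilon&-\epsilon&0\end{bmatrix}
$$

of $A_1^\intercal$. In each block, columns $\{1,2\}$ have $2f$ times the volume of any other pair. Strong rank-revealing QR with parameter $f$ selects them in both blocks, so the tournament returns them. The squared error is $2/f^2$, while $\eta(\mathcal A)\le4\epsilon^2$.

### 2.2 Truncation in Rounds

We regard a matrix attached to mode $i$ as an operator on tensors, through the $i$-mode product. Operators attached to different modes commute. A *schedule* $\mathbf I=(I_1,\dots,I_s)$ is an ordered partition of $\{1,\dots,d\}$ into batches, which may be empty.

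> **Algorithm 1.** Higher-order QR in rounds
>
> **Input:** A tensor $\mathcal A^{(0)}=\mathcal A$, a rank $k$ and a schedule $\mathbf I$
>
> 1. For $t=1,\dots,s$:
>    - for each $i\in I_t$, choose a pivot set $S_i$ for the $i$-mode unfolding of $\mathcal A^{(t-1)}$ and put $P_i=P(S_i)$;
>    - set $\mathcal A^{(t)}=\big(\prod_{i\in I_t}P_i\big)\mathcal A^{(t-1)}$.
> 2. Return $\widetilde{\mathcal A}=\mathcal A^{(s)}$.

Storing $\mathcal A^{(t)}$ as a smaller core would not change the Gram matrices of the remaining modes. Define

$$
\rho(\mathbf I)=\sup_{\mathcal A}\ \min_{S_1,\dots,S_d}\frac{\|\mathcal A-\widetilde{\mathcal A}\|^2}{\eta(\mathcal A)},
$$

where $\mathcal A$ ranges over tensors of order $d$ and any size with $\eta(\mathcal A)>0$. Define $\rho_s$ in the same way, with the minimum taken also over all schedules of $s$ rounds.

The value of $\rho(\mathbf I)$ will be governed by

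$$
\Gamma(\mathbf I)=\max_{q\in[0,1]^d}\ \sum_{t=1}^s\omega_{t-1}\sum_{i\in I_t}\sqrt{q_i(1-q_i)},\qquad 
\omega_t=\prod_{i\in I_1\cup\dots\cup I_t}(1-q_i). \tag{2}
$$

Equivalently, $\Gamma(\mathbf I)=\Gamma_1$, where $\Gamma_{s+1}=0$ and

$$
\Gamma_t=\max_q\Big[\sum_{i\in I_t}\sqrt{q_i(1-q_i)}+\Gamma_{t+1}\prod_{i\in I_t}(1-q_i)\Big]. \tag{3}
$$

**Lemma 2.2.** *For one round, $\Gamma=d/2$. For $d$ batches of size one, $\Gamma\le\sqrt{d/2}$. For any schedule whose largest batch has size $b$,*

$$
\tfrac12\max(b,\sqrt d)\le\Gamma\le b+\sqrt d .
$$

*Proof.* The first claim is immediate. Let $\gamma_n$ be the value for $n$ batches of size one, with $\gamma_0=0$. By (3), $\gamma_n$ is the larger eigenvalue of $\left[\begin{smallmatrix}0&1/2\\1/2&\gamma_{n-1}\end{smallmatrix}\right]$. Hence $\gamma_n(\gamma_n-\gamma_{n-1})=1/4$ and

$$
\gamma_n^2-\gamma_{n-1}^2=\frac{\gamma_n+\gamma_{n-1}}{4\gamma_n}\in\Big[\frac14,\frac12\Big].
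$$

Thus $\sqrt d/2\le\gamma_d\le\sqrt{d/2}$. Splitting batches cannot increase the sum in (2), so $\Gamma\ge\gamma_d$ for every schedule. Taking $q_i=1/2$ on a largest batch and zero elsewhere gives $\Gamma\ge b/2$.

For the upper bound put $x_t=\sum_{i\in I_t}q_i$, so that $\omega_t\le\omega_{t-1}\exp(-x_t)$. A round with $x_t\ge\ln2$ contributes at most $\omega_{t-1}b/2$ and at least halves $\omega$. These rounds contribute at most $b$ in total. In any other round $x_t\le1-\exp(-2x_t)$, so its contribution is at most

$$
\omega_{t-1}\sqrt{|I_t|\,x_t}\le\sqrt{|I_t|\,(\omega_{t-1}^2-\omega_t^2)}.
$$

By Cauchy–Schwarz these terms sum to at most $\sqrt d$. □

## 3 Tensors on Which Every Pivot Set Is Bad

Throughout this section $d,k\ge3$. Put

$$
m=\lceil k^{1/(d-1)}\rceil,\qquad \ell=k-m .
$$

Then $\ell\ge k-\lceil\sqrt k\,\rceil\ge k/3$.

### 3.1 The Construction

We use two known devices. As in the matrix example of [4], an eigenvector with equal entries makes the choices of an omitted index equivalent. As in [5], one rank-one term competes with a separate part of the tensor in each mode. We arrange these parts so that the Gram matrices remain explicit after any number of rounds.

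Let $u_1,\dots,u_{k+1}$ be the coordinate vectors of $\mathbb R^{k+1}$. Call the span of the first $m$ the *heavy block*, and the span of the other $\ell+1$ the *light block*. Let

$$
w=(u_{m+1}+\dots+u_{k+1})/\sqrt{\ell+1},
$$

and extend $w$ to an orthonormal basis $w,y_1,\dots,y_\ell$ of the light block. Fix $\ell$ distinct nonconstant words of length $d-1$ in the letters $u_1,\dots,u_m$. They exist because $m^{d-1}-m\ge\ell$.

The parameters are numbers $\alpha_1,\dots,\alpha_d>0$ and a family $\mathcal J$ of subsets of $\{1,\dots,d\}$ with weights $\varepsilon_J>0$. We require that:

- the sets cover $\{1,\dots,d\}$ and $\sum_J\varepsilon_J\le1$;
- every set has at least three elements;
- any two sets have a symmetric difference of at least two elements.

Define

$$
\mathcal A=\mathcal H+\sum_{i=1}^d\mathcal Y_i+\sum_{J\in\mathcal J}\mathcal W_J, \tag{4}
$$

with the following terms.

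- $\mathcal H=L\sum_{j\le m}u_j^{\otimes d}$, where $L^2=\sqrt\ell\sum_i\alpha_i$.
- $\mathcal Y_i$ is $(\sqrt\ell\,\alpha_i)^{1/2}$ times the sum, over $j\le\ell$, of the elementary tensor with $y_j$ in mode $i$ and the $j$th word in the other modes.
- $\mathcal W_J$ is $\sqrt{\varepsilon_J}$ times the elementary tensor with $w$ in the modes of $J$ and $u_1$ elsewhere.

A schedule determines numbers $q_1,\dots,q_d$ as follows. Start with the weights $\varepsilon_J$. At the start of round $t$, for each $i\in I_t$, let $g_i$ be the total current weight of the sets containing $i$, and put

$$
q_i=\frac{\alpha_i^2}{\alpha_i^2+g_i^2}. \tag{5}
$$

Then multiply the weight of each set $J$ by $\prod_{i\in J\cap I_t}(1-q_i)$. All weights stay positive.

**Lemma 3.1.** *The tensor (4) satisfies $0<\eta(\mathcal A)\le1$. For every schedule and every choice of pivot sets,*

$$
\|\mathcal A-\widetilde{\mathcal A}\|^2\ge\sqrt\ell\,\sum_{i=1}^d\alpha_i(1-q_i).
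$$

*Proof.* Say that a tensor has *type $J$* if it lies in the light block in the modes of $J$ and in the heavy block in the other modes. The terms of (4) have the distinct types $\emptyset$, $\{i\}$ and $J\in\mathcal J$. Tensors of different types are orthogonal.

Call a projector *light* if it equals $I-zz^\intercal$ for a unit vector $z$ in the light block. A light projector in mode $j$ preserves types, and it fixes every term whose type does not contain $j$.

Suppose that only light projectors have been applied so far and that mode $i$ is not yet truncated. In the $i$-mode Gram matrix, the cross term of two summands vanishes if their types differ in a mode other than $i$. By the conditions on $\mathcal J$, the only remaining pair is $\mathcal H,\mathcal Y_i$. Both are still unchanged, and their cross term vanishes because the words are nonconstant. The Gram matrix is therefore block diagonal:

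$$
G=G_{\rm heavy}\oplus\big(\sqrt\ell\,\alpha_i(I-ww^\intercal)+g\,ww^\intercal\big),\qquad G_{\rm heavy}\succeq L^2I. \tag{6}
$$

Here $g$ is the sum of the current squared norms of the $\mathcal W_J$ with $J\ni i$. When $g>0$, the matrix $G$ is nonsingular. A pivot set then omits exactly one index $j$, and $P_i=I-zz^\intercal$ with $z$ the unit vector parallel to $G^{-1}u_j$.

**Case 1 (a heavy index is omitted).** Then $z$ lies in the heavy block. Since $z^\intercal\widetilde A_i=0$, the final squared error is at least $\|z^\intercal A_i\|^2$. This is at least $L^2$, by (6) for the original tensor, which proves the bound.

**Case 2 (a light index is omitted).** Write $u_j=(w+\sqrt\ell\,y)/\sqrt{\ell+1}$, where $y$ is a unit vector in the light block orthogonal to $w$. By (6), $z$ is parallel to $w/g+y/\alpha_i$. So $P_i$ is light and, whichever index was omitted,

$$
(z^\intercal w)^2=\frac{\alpha_i^2}{\alpha_i^2+g^2}.
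$$

The projector multiplies $\|\mathcal W_J\|^2$ by $1-(z^\intercal w)^2$ for each $J\ni i$. By induction on the rounds, as long as Case 1 has not occurred, these squared norms are the weights defined above. Hence $g=g_i>0$ and $(z^\intercal w)^2=q_i$.

If Case 1 never occurs, the component of $\mathcal A-\widetilde{\mathcal A}$ of type $\{i\}$ is $(I-P_i)\mathcal Y_i$. Its squared norm is $\sqrt\ell\,\alpha_i(1-q_i)$, and summing over $i$ proves the bound.

Finally, all fibers of $\mathcal H+\sum_i\mathcal Y_i$ are orthogonal to $w$. This tensor has Tucker rank at most $k$, so $\eta(\mathcal A)\le\sum_J\varepsilon_J\le1$. By (6) the unfoldings of $\mathcal A$ have rank $k+1$, so $\eta(\mathcal A)>0$. □

### 3.2 Prescribed Schedules

**Theorem 3.2.** *For $d,k\ge3$ and every schedule, $\rho(\mathbf I)\ge\sqrt\ell\;\Gamma(\mathbf I)$. In particular, no pivoting strategy gives HO-QRTP a worst-case factor below $d\sqrt\ell/2$.*

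*Proof.* Let $\mathcal J$ consist of the single set $\{1,\dots,d\}$, with weight one. Given $q\in(0,1)^d$, put

$$
\alpha_i=\omega_{t-1}\sqrt{q_i/(1-q_i)}\qquad(i\in I_t).
$$

By induction, the weight before round $t$ is $\omega_{t-1}$, and (5) returns the given $q_i$. The bound of Lemma 3.1 is then $\sqrt\ell$ times the sum in (2). Take the supremum over $q$. □

### 3.3 Schedules Chosen from the Tensor

An algorithm that chooses its schedule can use a few modes to remove most of a term $\mathcal W_J$, and then truncate the other modes cheaply. We obstruct this with nested sets. By (5), a set of large weight keeps $q_i$ small on all its modes. It therefore protects the sets inside it for one more round.

**Theorem 3.3.** *For $d,k\ge3$ and every $s\ge1$,*

$$
\text{(a)}\quad\rho_s\ge\sqrt{\frac{\ell d}2}\,\Big(1-\frac1d\sum_{j=1}^d\frac1{2j+1}\Big),\qquad\qquad
\text{(b)}\quad\rho_s\ge\frac1{45}\sqrt k\;d^{\frac12+\frac1{2^{s+1}-2}}.
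$$

*Proof.* (a) Use the single set $\{1,\dots,d\}$ with weight one, and take all $\alpha_i=\alpha=(2d)^{-1/2}$. Suppose the weight is $g$ before a batch of $b$ modes. These modes share one value $q$, and the squared weight afterwards is

$$
g^2(1-q)^{2b}\ge g^2-2bqg^2\ge g^2-2b\alpha^2=g^2-b/d .
$$

List the modes in the order of their rounds. The $j$th mode from the end has $g_i^2\ge j/d$, and hence $q_i\le1/(2j+1)$. This holds for every schedule, so Lemma 3.1 gives (a).

(b) Let $x$ be the largest power of two with $x^{2^s-1}\le d$. Then $x>\frac12d^{1/(2^s-1)}$. If $x\le4$, the right side of (b) is below $\sqrt{8kd}/45$, while (a) gives $\rho_s\ge\frac23\sqrt{kd/6}$. We may therefore assume $x\ge8$.

Let $D$ be the largest power of two not exceeding $d$, so that $D\ge x^{2^s-1}$. For $0\le t\le s$ and all $i$, put

$$
n_t=4^{-t}x^{2^t-1},\qquad \varepsilon_t=\frac{2^{-t-1}}{n_t},\qquad \alpha_i^2=\alpha^2=\frac{x}{128D}.
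$$

The $n_t$ are strictly increasing powers of two, and $n_s\le D/4$. Direct substitution gives

$$
\frac{4\alpha^2}{\varepsilon_{t-1}^2}=\frac{n_t}{2D}\qquad(1\le t\le s). \tag{7}
$$

The family $\mathcal J$ has $s$ levels. Level $0$ is the set $\{1,\dots,d\}$. For $1\le t<s$, level $t$ is the partition of $\{1,\dots,D\}$ into $n_t$ equal intervals. Each set of level $t$ has weight $\varepsilon_t$.

The total weight is less than one, and every set has at least eight elements. Two distinct sets are either disjoint or nested with a size ratio of at least two. The requirements of Section 3.1 are thus met.

Fix any schedule of $s$ rounds. We claim that, for $t<s$, each set of level $t$ has weight at least $\varepsilon_t/2$ after round $t$. This is clear for $t=0$. Suppose that it holds for the levels below $t$. A mode $i\le D$ truncated in round $r\le t$ belongs to a set of level $r-1$, so $g_i\ge\varepsilon_{r-1}/2$. By (5) and (7),

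$$
q_i\le\frac{n_r}{2D}\le\frac{n_t}{2D}. \tag{8}
$$

A set of level $t$ has $D/n_t$ modes. After round $t$ it retains at least the fraction $(1-n_t/(2D))^{D/n_t}\ge1/2$ of its weight. This proves the claim.

The derivation of (8) now applies with $t=s$, and gives $q_i\le1/8$ for all $i\le D$. By Lemma 3.1,

$$
\|\mathcal A-\widetilde{\mathcal A}\|^2\ge\frac78D\sqrt\ell\,\alpha=\frac78\sqrt{\frac{\ell Dx}{128}}\ge\frac78\sqrt{\frac{k\,d^{1+1/(2^s-1)}}{1536}}.
$$

This implies (b). □

The exponent in (b) equals $1/(2-2^{1-s})$, which also arises in batched bandit problems [10].

## 4 Algorithm: Higher-Order QR with Volume Sampling of Gram Columns

The factor matrix spans columns of $G$, so we sample pivots according to the volume of those columns.

> **Algorithm 2.** Pivot selection for one mode
>
> **Input:** An unfolding $B$ and a rank $k$
>
> 1. Form $G=BB^\intercal$.
> 2. If $\operatorname{rank}G\le k$, return any pivot set.
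> 3. Otherwise return a set $S$ of size $k$ with probability proportional to $\det(G[:,S]^\intercal G[:,S])$.

Step 3 takes polynomial time [3]. The modes of a batch are sampled independently. The upper bounds below hold for all $k\ge1$.

### 4.1 Error Bounds for One Mode

Let $M=\mathbb E\,P(S)$. In this subsection $\operatorname{rank}G>k$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $G$, with orthonormal eigenvectors $v_j$, and put $\mu_j=\lambda_j^2$. Write $e_r$ for the elementary symmetric polynomials and $\mu_{-j}$ for $\mu$ with entry $j$ deleted.

Let $T$ be a random set of $k$ eigenvalue indices, with probability proportional to $\prod_{j\in T}\mu_j$. Put

$$
\pi_j=\Pr(j\in T)=\frac{\mu_je_{k-1}(\mu_{-j})}{e_k(\mu)},\qquad \bar\pi_j=1-\pi_j .
$$

The first lemma is a standard identity for volume sampling; compare [12].

**Lemma 4.1.** $M=\sum_j\pi_jv_jv_j^\intercal$.

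*Proof.* For any vector $x$,

$$
\det\big(G[:,S]^\intercal(I+xx^\intercal)G[:,S]\big)=\det\big(G[:,S]^\intercal G[:,S]\big)\,\big(1+x^\intercal P(S)x\big),
$$

and both sides vanish if the columns are dependent. Sum over $|S|=k$. The right side gives $e_k(\mu)(1+x^\intercal Mx)$. The left side gives the sum of the principal $k\times k$ minors of $G^2+Gxx^\intercal G$. Computed in the basis $(v_j)$, this sum is $e_k(\mu)+\sum_j\mu_j(v_j^\intercal x)^2e_{k-1}(\mu_{-j})$. □

In the next two lemmas, $G=H+F$ with $H,F\succeq0$ and $\operatorname{rank}H\le k$. Both $H$ and $F$ vanish on the kernel of $G$. For $\lambda_j>0$ put $h_j=v_j^\intercal Hv_j/\lambda_j$. On the range of $G$, the matrix $G^{-1/2}HG^{-1/2}$ lies between $0$ and $I$ and has rank at most $k$. Hence

$$
0\le h_j\le1,\qquad\sum_jh_j\le k. \tag{9}
$$

**Lemma 4.2.** $\operatorname{tr}\big((I-M)H\big)\le\sqrt k\,\operatorname{tr}\big(\sqrt{M(I-M)}\,F\big)$.

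*Proof.* We use only indices with $\lambda_j>0$. The left side minus the right side is

$$
\sum_j\lambda_j\big[\bar\pi_jh_j-\sqrt{k\pi_j\bar\pi_j}\,(1-h_j)\big].
$$

This is affine and nondecreasing in $h$. Under (9) it is maximized at the indicator of some set $K$ of size $k$. It therefore suffices to prove

$$
\sum_{i\in K}\lambda_i\bar\pi_i\le\sqrt k\sum_{j\notin K}\lambda_j\sqrt{\pi_j\bar\pi_j}. \tag{10}
$$

For $i\in K$ and $j\notin K$ define

$$
f_{ij}=\sum_{T:\ i\notin T,\ j\in T}\frac{\Pr(T)}{|T\setminus K|}.
$$

Since $|T\setminus K|=|K\setminus T|$, we have $\sum_jf_{ij}=\bar\pi_i$ and $\sum_if_{ij}=\pi_j$. Replacing $j$ by $i$ in $T$ gives a set $T'$ with $\mu_i\Pr(T)=\mu_j\Pr(T')$. Therefore

$$
\sum_{i\in K}\mu_if_{ij}=\mu_j\sum_{T'\not\ni j}\Pr(T')\frac{|T'\cap K|}{|T'\setminus K|+1}\le k\mu_j\bar\pi_j .
$$

Cauchy–Schwarz gives $\sum_i\lambda_if_{ij}\le\sqrt{\pi_j\cdot k\mu_j\bar\pi_j}$. Summing over $j\notin K$ proves (10). □

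To choose a schedule we also need an estimate of the loss that depends on $G$ alone. Define $\tau>0$, $\nu$, $c$ and $\delta$ by

$$
\tau^2=\frac{e_{k+1}(\mu)}{e_k(\mu)},\qquad \nu=1+\sum_{j\le k}\frac{\tau^2}{\tau^2+\mu_j},\qquad c=\tau\sqrt\nu,\qquad\delta=\frac{\tau}{\sqrt\nu}.
$$

We call $c$ the *cost* of $G$. A Gram matrix of rank at most $k$ is assigned cost zero.

**Lemma 4.3.** *The following hold.*

1. $\operatorname{tr}((I-M)H)\le2\sqrt k\,c$.
2. $I-M\succeq c\delta\,(\tau I+G)^{-2}$.
3. $c\le2\sum_{j>k}\min(\delta,\lambda_j)$.
4. *If $0\preceq G'\preceq G$ and $\operatorname{rank}G'>k$, then $\delta(G')\le\delta(G)$.*

*Proof.* Let $\pi_j^+=\mu_je_k(\mu_{-j})/e_{k+1}(\mu)$. These are the inclusion probabilities for sets of size $k+1$. They sum to $k+1$ and satisfy $\mu_j\bar\pi_j=\tau^2\pi_j^+$.

Apply Newton's inequality $e_{k-1}e_{k+1}\le e_k^2$ to $\mu_{-j}$, and use $e_r(\mu)=e_r(\mu_{-j})+\mu_je_{r-1}(\mu_{-j})$. This shows that $\pi_j\le\pi_j^+$ and that $\tau$ is nondecreasing in $\mu_j$. From $\tau^2\pi_j\le\mu_j\bar\pi_j\le\tau^2$ and $\bar\pi_j\le1$ we obtain

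$$
\frac{\tau^2}{\tau^2+\mu_j}\le\bar\pi_j\le\frac{2\tau^2}{\tau^2+\mu_j}. \tag{11}
$$

Since $\tau^2=c\delta$, the left inequality proves statement 2. Statement 4 follows from the monotonicity of the eigenvalues and of $\tau$, because

$$
\delta^{-2}=\tau^{-2}+\sum_{j\le k}(\tau^2+\mu_j)^{-1}.
$$

Put $N=\sum_{j\le k}\bar\pi_j=\sum_{j>k}\pi_j$. By (11), $\nu-1\le N\le2(\nu-1)$. Also $\sum_{j>k}\pi_j^+\le k+1-\sum_{j\le k}\pi_j=N+1$. Thus

$$
\sum_j\mu_j\bar\pi_j^2=\tau^2\sum_j\pi_j^+\bar\pi_j\le\tau^2(2N+1)\le4c^2.
$$

By (9) and Cauchy–Schwarz, $\sum_j\lambda_j\bar\pi_jh_j\le2\sqrt k\,c$. This is statement 1.

Finally let $\Sigma=\sum_{j>k}\min(\delta,\lambda_j)$. By (11) and $\delta\le\tau$, we have $\pi_j\le\mu_j/(\tau^2+\mu_j)\le\min(1,\lambda_j/\delta)$. Hence

$$
c=\delta\nu\le\delta+\delta N\le\delta+\Sigma.
$$

Every set of $k+1$ indices contains one larger than $k$, so $\tau^2\le\sum_{j>k}\mu_j$. It follows that $\delta\le\sum_{j>k}\lambda_j$, and hence $\delta\le\Sigma$. This proves statement 3. □

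### 4.2 Error Bounds for Prescribed Schedules

Write a tensor as $\mathcal B=\mathcal C+\mathcal E$ with $\mathcal C=\mathcal B_{\rm best}$. For every matrix $Z$, the tensor $\mathcal C\times_i(I+\epsilon Z)$ has Tucker rank at most $k$. Differentiating its squared error at $\epsilon=0$ gives $E_iC_i^\intercal=0$. Thus in every mode

$$
B_iB_i^\intercal=H_i+F_i,\qquad H_i=C_iC_i^\intercal,\quad F_i=E_iE_i^\intercal . \tag{12}
$$

Let $\kappa_i=\operatorname{tr}((I-M_i)H_i)$, evaluated for the tensor at the start of the round that truncates mode $i$. If that unfolding has rank at most $k$, then $\kappa_i=0$.

We charge the loss in each round against the decrease of the optimal error, an idea familiar from Pitt's randomized algorithm for vertex cover [11].

**Lemma 4.4.** *Suppose that each batch is chosen before its pivots, possibly at random and depending on earlier rounds. With the pivots of Algorithm 2,*

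$$
\big(\mathbb E\|\mathcal A-\widetilde{\mathcal A}\|^2\big)^{1/2}\le\eta(\mathcal A)^{1/2}+\Big(\mathbb E\sum_i\kappa_i\Big)^{1/2}.
$$

*Proof.* Put $\mathcal P_t=\prod_{i\in I_t}P_i$ and $\eta_t=\eta(\mathcal A^{(t)})$. The $\mathcal P_t$ are commuting orthogonal projectors, so

$$
\|\mathcal A-\widetilde{\mathcal A}\|^2=\sum_t\|(I-\mathcal P_t)\mathcal A^{(t-1)}\|^2.
$$

Split $\mathcal A^{(t-1)}=\mathcal C+\mathcal E$ as above. We have $I-\mathcal P_t\preceq\sum_{i\in I_t}(I-P_i)$. Given the earlier rounds and $I_t$, the expectation of $\|(I-\mathcal P_t)\mathcal C\|^2$ is therefore at most $\sum_{i\in I_t}\kappa_i$.

Since $\mathcal P_t\mathcal C$ has Tucker rank at most $k$,

$$
\eta_t\le\|\mathcal P_t\mathcal E\|^2=\eta_{t-1}-\|(I-\mathcal P_t)\mathcal E\|^2. \tag{13}
$$

So the terms $\|(I-\mathcal P_t)\mathcal E\|^2$ sum to at most $\eta_0$ over all rounds. The triangle inequality for the norm $(\mathbb E\sum_t\|\cdot\|^2)^{1/2}$ finishes the proof. □

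**Theorem 4.5.** *For every prescribed schedule, Algorithm 1 with the pivots of Algorithm 2 satisfies*

$$
\mathbb E\|\mathcal A-\widetilde{\mathcal A}\|^2\le\Big(1+\big(\sqrt k\,\Gamma(\mathbf I)\big)^{1/2}\Big)^2\eta(\mathcal A).
$$

*Proof.* Condition on the first $t-1$ rounds, and keep the notation of the last proof. By independence, $\mathbb E\,\mathcal P_t=\prod_{i\in I_t}M_i$. Lemma 4.2 and (13) give

$$
\sum_{i\in I_t}\kappa_i+\sqrt k\,\Gamma_{t+1}\,\mathbb E\eta_t\le\sqrt k\,\Big\langle\mathcal E,\Big[\sum_{i\in I_t}\sqrt{M_i(I-M_i)}+\Gamma_{t+1}\prod_{i\in I_t}M_i\Big]\mathcal E\Big\rangle .
$$

The $M_i$ are symmetric, commute, and have eigenvalues in $[0,1]$. In a common eigenbasis, (3) shows that every eigenvalue of the operator in brackets is at most $\Gamma_t$. The right side is thus at most $\sqrt k\,\Gamma_t\eta_{t-1}$.

Taking expectations and summing over $t$ gives $\mathbb E\sum_i\kappa_i\le\sqrt k\,\Gamma_1\eta_0$. Now apply Lemma 4.4. □

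**Corollary 4.6.** *Let $d,k\ge3$.*

1. *As $k\to\infty$, $\rho(\mathbf I)=(1+o(1))\sqrt k\,\Gamma(\mathbf I)$, uniformly in $d$ and $\mathbf I$. In particular, $\rho_1=(1+o(1))\,d\sqrt k/2$.*
2. *If the largest batch has size $b$, then $\rho(\mathbf I)=\Theta(\sqrt k\,(b+\sqrt d))$, with absolute constants.*
3. *As $k,d\to\infty$, $\rho_d=(1+o(1))\sqrt{kd/2}$.*

*Proof.* Some choice of pivots does at least as well as the expectation. Statements 1 and 2 follow from Theorems 3.2 and 4.5, Lemma 2.2, and $\ell\ge k-\lceil\sqrt k\,\rceil\ge k/3$. For statement 3, combine Theorem 3.3(a) with Theorem 4.5 for batches of size one. □

### 4.3 Error Bounds for Schedules Chosen from the Tensor

A prescribed schedule of $s$ rounds has a batch of size at least $d/s$. For fixed $s$ its factor is therefore linear in $d$. We do better by postponing most of the expensive modes.

Fix $a>0$. In each of the first $s-1$ rounds, put each remaining mode $i$ into the batch independently with probability

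$$
p_i=\min(1,a/c_i), \tag{14}
$$

where $c_i$ is the cost of its current Gram matrix and $p_i=1$ if $c_i=0$. Round $s$ takes all the modes that are left.

**Theorem 4.7.** *Let $s\ge2$, $\eta(\mathcal A)>0$ and $a=\eta(\mathcal A)\,d^{-s/(2s+2)}$. With the schedule (14) and the pivots of Algorithm 2,*

$$
\mathbb E\|\mathcal A-\widetilde{\mathcal A}\|^2\le150\,s\sqrt k\;d^{\frac12+\frac1{2s+2}}\;\eta(\mathcal A).
$$

*Proof.* Scale so that $\eta(\mathcal A)=1$. Truncating other modes can only decrease a Gram matrix in the semidefinite order. Its eigenvalues beyond the $k$th therefore always sum to at most one. By Lemma 4.3(3), every cost is at most $2$.

By Lemmas 4.3(1) and 4.4, it suffices to bound the sum of the costs of the modes at the times they are truncated. By (14), the first $s-1$ rounds contribute at most $(s-1)da$ in expectation. It remains to treat round $s$.

**Step 1 (a quantity with bounded sum).** Let $\mathcal C=\mathcal A_{\rm best}$ and $\mathcal E^{(0)}=\mathcal A-\mathcal C$. Define $\mathcal E^{(t)}=\mathcal P_t\mathcal E^{(t-1)}$, so that $\|\mathcal E^{(t)}\|\le1$.

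Let $t<s$ and condition on the earlier rounds. For each remaining mode $j$, let $\widehat P_j=P_j$ if $j$ enters the batch and $\widehat P_j=I$ otherwise. These projectors are independent. Their means are $I-Q_j$, where $Q_j=p_j(I-M_j)$. For each remaining mode $i$ put

$$
\zeta_{i,t}=\Big\langle\mathcal E^{(t-1)},\,Q_i\prod_{j\ne i}\widehat P_j\;\mathcal E^{(t-1)}\Big\rangle\ge0,
$$

and put $\zeta_{i,t}=0$ for the other modes. In a common eigenbasis of the $Q_j$ one sees that

$$
\sum_iQ_i\prod_{j\ne i}(I-Q_j)\preceq I-\prod_j(I-Q_j).
$$

Indeed, for independent events, the probability that exactly one occurs is at most the probability that at least one does. Hence

$$
\mathbb E\sum_i\zeta_{i,t}\le\|\mathcal E^{(t-1)}\|^2-\mathbb E\|\mathcal E^{(t)}\|^2.
$$

With $\zeta_i=\sum_{t<s}\zeta_{i,t}$, taking full expectations and summing over $t$ gives

$$
\mathbb E\sum_i\zeta_i\le1. \tag{15}
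$$

**Step 2 (a recurrence for a postponed mode).** Fix an outcome and a mode $i$ that is left for round $s$ with final cost $c>0$. In this step and the next, subscripts denote rounds. Let $B_t$ and $E_t$ be the $i$-mode unfoldings of $\mathcal A^{(t)}$ and $\mathcal E^{(t)}$. Let $\tau_t,\delta_t,c_t$ belong to $G_t=B_tB_t^\intercal$. Thus $c=c_{s-1}$.

Let $V$ be the projector onto the orthogonal complement of the mode-$i$ fibers of $\mathcal C$, and put

$$
X_t=VE_t=VB_t,\qquad Y_t=(\tau_{t-1}I+G_{t-1})^{-1}E_t .
$$

For $1\le t<s$ the mode was not selected in round $t$. Its probability was therefore $a/c_{t-1}<1$, and $\zeta_{i,t}=\operatorname{tr}(E_t^\intercal Q_iE_t)$. Lemma 4.3(2) gives

$$
\|Y_t\|^2\le\frac{\zeta_i}{a\,\delta_{t-1}}. \tag{16}
$$

We have $VG_{t-1}=X_{t-1}B_{t-1}^\intercal$. For the first round, (12) also gives $VG_0=X_0E_0^\intercal$. Hence

$$
X_t=\tau_{t-1}VY_t+X_{t-1}Z_t,\qquad Z_1=E_0^\intercal Y_1,\qquad Z_t=B_{t-1}^\intercal Y_t\quad(t\ge2). \tag{17}
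$$

Here $\|Z_1\|\le\|Y_1\|$. For $t\ge2$,

$$
\|Z_t\|^2=\operatorname{tr}(Y_t^\intercal G_{t-1}Y_t)\le\operatorname{tr}(Y_t^\intercal E_t)\le\|Y_t\|.
$$

**Step 3 (bounding the final cost).** Put

$$
\theta=\sqrt{\frac{4s\zeta_i}{ac}},\qquad r_t=\Big\lfloor\frac{c}{4s\,\delta_{t-1}}\Big\rfloor .
$$

We claim that

$$
c\le2(4\theta)^s. \tag{18}
$$

If $\theta>1/4$, this follows from $c\le2$. Assume $\theta\le1/4$.

By (16), $\|Y_t\|^2\le(r_t+1)\theta^2$. Let $Z_t'$ be obtained from $Z_t$ by setting its $r_t$ largest singular values to zero. Its spectral norm satisfies $\|Z_t'\|_2^2\le\|Z_t\|^2/(r_t+1)$. Hence

$$
\|Z_1'\|_2\le\theta,\qquad\|Z_t'\|_2\le\sqrt\theta\le\tfrac12\quad(t\ge2).
$$

Again by (16), and because $\tau_{t-1}^2=c_{t-1}\delta_{t-1}$,

$$
\|\tau_{t-1}VY_t\|^2\le\frac{c_{t-1}\zeta_i}{a}\le\frac{2\zeta_i}a=\frac{c\,\theta^2}{2s}\le\frac c{64}.
$$

Define $X_0'=X_0$ and $X_t'=\tau_{t-1}VY_t+X_{t-1}'Z_t'$. Since $\|X_0\|\le1$, summing a geometric series gives

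$$
\|X_{s-1}'\|\le\theta^{s/2}+\sqrt c/4. \tag{19}
$$

By (17), $X_t-X_t'=(X_{t-1}-X'_{t-1})Z_t'+X_{t-1}(Z_t-Z_t')$. So $X_{s-1}-X_{s-1}'$ has rank at most $r=\sum_{t<s}r_t$. Also $B_{s-1}-X_{s-1}$ has rank at most $k$. By the Eckart–Young theorem,

$$
\sum_{j>k+r}\lambda_j(G_{s-1})\le\|X_{s-1}'\|^2.
$$

Lemma 4.3(4) gives $r\,\delta_{s-1}\le\sum_tr_t\delta_{t-1}\le c/4$. Lemma 4.3(3) then gives

$$
c/2\le r\,\delta_{s-1}+\|X'_{s-1}\|^2\le c/4+\|X'_{s-1}\|^2.
$$

Together with (19), this yields $\sqrt c/4\le\theta^{s/2}$. Thus $c\le16\,\theta^s$, which proves (18) because $s\ge2$.

**Step 4 (summing over the modes).** Substituting the definition of $\theta$ into (18) and solving for $c$ gives

$$
c\le64\,s\,(\zeta_i/a)^{s/(s+2)}.
$$

By concavity and (15), $\mathbb E\sum_i\zeta_i^{s/(s+2)}\le d^{2/(s+2)}$. The expected total cost of all rounds is therefore at most

$$
(s-1)\,da+64\,s\,a^{-s/(s+2)}d^{2/(s+2)}. \tag{20}
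$$

For the chosen $a$, this is at most $65\,s\,d^{(s+2)/(2s+2)}$. Hence $\mathbb E\sum_i\kappa_i\le130\,s\sqrt k\,d^{(s+2)/(2s+2)}$. The theorem follows from Lemma 4.4, since $s\ge2$ and $(2^{-1/2}+\sqrt{130})^2<150$. □

Theorems 3.3(b) and 4.7 give the remaining claim of the introduction.

**Corollary 4.8.** *For $d,k\ge3$ and $s\ge2$, the bounds (1) hold. In particular, $\rho_2=\Theta(\sqrt k\,d^{2/3})$, with absolute constants.*

The parameter $a$ involves the unknown $\eta(\mathcal A)$. However, (20) holds for every $a>0$, and the HOSVD determines $\eta(\mathcal A)$ to within a factor $d$. Trying $O(\log d)$ geometrically spaced values of $a$ and keeping the best output changes only the constant in the error bound.

## 5 Conclusion

We have determined how far better pivots can improve HO-QRTP on tensors with wide unfoldings. For $d\ge3$ and large $k$, its error factor can be lowered to $(1+o(1))\,d\sqrt k/2$ and no further. Truncating in rounds reduces the dependence on the order, to $d^{2/3}$ with two well-chosen rounds and to $\sqrt d$ in the limit.

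The results have three limitations. The lower bounds for several rounds use the requirement, present in HO-QRTP, that each mode keeps exactly $k$ pivots. Algorithm 2 forms Gram matrices, so it establishes attainable accuracy without matching the running time or communication cost of tournament pivoting. Finally, for $s\ge3$ rounds chosen from the tensor, the exact exponent between the two bounds in (1) remains open.

## References

[1] A. Cortinovis and D. Kressner, *Low-rank approximation in the Frobenius norm by column and row subset selection*, arXiv:1908.06059, 2019.

[2] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000).

[3] A. Deshpande and L. Rademacher, *Efficient volume sampling for row/column subset selection*, FOCS 2010, arXiv:1004.4057.

[4] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory of Computing, 2 (2006).

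[5] M. Fahrbach and M. Ghadiri, *A tight lower bound for the approximation guarantee of higher-order singular value decomposition*, arXiv:2508.06693, 2025.

[6] D. Frenkiel, L. Grigori, and M. Beaupère, *Higher-order QR with tournament pivoting for tensor compression*, hal-03079236v2, 2020.

[7] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Review, 53 (2011).

[8] M. Iannacito, S. Portaro, D. Palitta, C. Arlandini, and D. Brandoni, *A practical mode-parallel implementation of the (H-)Tucker decomposition via randomization*, arXiv:2603.21379, 2026.

[9] B. Leys, K. Meerbergen, N. Vannieuwenhoven, and M. Vivet, *An efficient randomized hierarchical Tucker decomposition*, arXiv:2610.41554, 2026.

[10] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, *Batched bandit problems*, Ann. Statist., 44 (2016).

[11] L. Pitt, *A simple probabilistic approximation algorithm for vertex cover*, technical report, Yale University, 1985.

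[12] A. Rodomanov and D. Kropotov, *A randomized coordinate descent method with volume sampling*, SIAM J. Optim., 30 (2020).

[13] G. W. Stewart, *The QLP approximation to the singular value decomposition*, SIAM J. Sci. Comput., 20 (1999).

[14] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012).
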